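# Random Friends Overpower Elites: A Proof by One Edge Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the nodes of a graph be black or white, and let all of them repeatedly and simultaneously adopt the majority color of their neighbors. Initially, only an elite comprising 5% of the nodes is black, but each elite vote counts $r$ times, where $1\le r\le 10$. Out and Zehmakan (IJCAI 2021) proved that this elite loses once a sufficiently strong regular expander is added to the graph, provided that its degree is a large constant times $r$ times the original average degree.

We prove their theorem, with better constants, by counting the edges between two consecutive black sets. The count handles every elite fraction below $1/(r+1)$ if the expander is strong and dense enough, and this threshold cannot be raised.

We also shorten the proof of their stabilization theorem, in which a node switches when at least a $\psi>1/2$ fraction of its neighbors disagree with it. A classical potential function improves their bound from $4m^*$ to $2m^*$ rounds, where $m^*$ counts the initially bichromatic edges. For $\psi\le 3/5$, this is optimal up to an additive constant.

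## 1 Introduction

People tend to side with their acquaintances, and some acquaintances carry more weight than others. The *majority model* with influence factors captures both effects. A graph describes who knows whom, two colors stand for two opinions, and in every round each node follows the weighted majority of its neighbors.

Experiments of Avin et al. [2] show that, on real social networks, a very small group of well-connected nodes with moderate influence factors can impose its color on most of the population. Out and Zehmakan [9] proposed a remedy: every agent should acquire some random friends. Their central guarantee [9, Theorem 2] holds for an arbitrary original network, and it uses only the regularity and expansion of the added graph. Our main purpose is to give a simpler proof of this guarantee.

### 1.1 Our Contribution

**Question 1.** *Why does an added expander defeat the elites?*

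The proof in [9] splits the non-elite nodes by their original degree and tracks the white nodes of low degree. It applies the expander mixing lemma to three pairs of sets, once as a lower bound and twice as an upper bound. It then solves the resulting inequality for the square root of the number of black nodes of low degree.

**Contribution 1.** We show that it suffices to track the total number of black nodes. If the added graph has degree $d$, then a node needs at least $d/(r+1)$ black neighbors to be black in the next round. A small set does not have enough edges to supply that many to a large set, so the black set stays small (Theorem 1).

This argument needs no partition by degree, no distinction between elite and other black nodes, and no lower mixing bound. Its one spectral estimate is derived within the proof. It gives the full theorem of [9] (Corollary 2) and shows that at least 95% of the nodes are white in every round, where the original proof gives 75%.

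**Question 2.** *How quickly does the process stabilize when nodes are reluctant to switch?*

The longest proof in [9], that of Theorem 5 there, bounds the stabilization time of the $(\psi,\psi)$-majority model by $4m^*$. It simulates the model by a second process on a bipartite graph with fractional weights, and it distinguishes cases by an integrality condition.

**Contribution 2.** We observe that adding loops turns this model into a majority process without ties. The classical potential function then applies directly and gives $2m^*$ (Theorem 3). An example shows that the factor 2 is optimal when $\psi\le 3/5$.

### 1.2 Preliminaries

**Graph Definitions.** Graphs are finite, simple and undirected unless loops are explicitly added, and $n=|V|$. We write $\deg(v)$ for the degree of $v$ and $\deg_T(v)$ for its number of neighbors in $T\subseteq V$. For possibly overlapping sets $S,T\subseteq V$, let $e^G(S,T)$ count the ordered pairs $(v,u)\in S\times T$ that are adjacent in $G$. The indicator vector of $S$ is $\mathbf 1_S$.

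For a $d$-regular graph $G$ with $d\ge1$ and adjacency eigenvalues $d=\lambda_1\ge\dots\ge\lambda_n$, put $\sigma(G):=\max_{i\ge2}|\lambda_i|/d$.

**Models.** We denote the coloring after $t$ rounds by $\mathcal C_t$ and its set of black nodes by $B_t$. All nodes update simultaneously.

- In the *majority model*, each node has an *influence factor* of at least 1, the number of times its color is counted. A node takes the color with the larger total influence among its neighbors and keeps its color if the totals are equal.
- In the *$(\psi,\psi)$-majority model*, where $1/2<\psi\le1$, there are no influence factors. A node $v$ switches exactly when at least $\psi\deg(v)$ of its neighbors have the other color.

The *stabilization time* is the first $t$ for which $\mathcal C_t$ occurs again later. The *period* is the length of the cycle of colorings entered at that time. A color *wins* if it holds more than half of the nodes throughout this cycle. An edge is *bichromatic* if its endpoints differ in color.

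### 1.3 Prior Works

**Majority on Expanders.** Our spectral estimate is one half of the expander mixing lemma, which goes back to Alon and Chung [1], and its derivation is the standard one. Using expansion to keep a small set from growing is also a familiar idea, for example from the decoding of expander codes [11]. Mossel, Neeman and Tamuz [8] and Zehmakan [13] used expansion to show that a sufficiently large initial majority takes over a regular expander. Those results involve neither influence factors nor an arbitrary second graph.

Adding a random graph as a countermeasure was suggested, for a related model, in [14]. The closest work is [9], whose round-by-round induction we retain. We know of no other proof of its theorem.

**Stabilization Time and Period.** The potential function of Section 3 is due to Goles and Olivos [5] and Poljak and Sůra [10]. Winkler [12] phrased it as a count of "bad arrows". Kaaser, Mallmann-Trenn and Natale [6] apply it to the majority model after placing one loop at each node of even degree. Our upper bound is that argument with more loops, and we claim no novelty for the method. The matching example is built on the slow appearance of odd walks in a path ending in a triangle, which is known from the study of exponents of primitive matrices, cf. [7].

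## 2 Overpowering the Elites

We first state the result with free parameters. The three terms on the left of (1) account for the density of the black set, the error of the expander, and the edges of the original network.

**Theorem 1.** *Let $G_1=(V,E_1)$ have average degree $\bar d$, and let $G_2=(V,E_2)$ be $d$-regular, with $d\ge1$ and $\sigma:=\sigma(G_2)$. Run the majority model on $G=(V,E_1\cup E_2)$ with all influence factors in $[1,r]$. Suppose that $\alpha>0$ satisfies*

$$
\alpha+\sigma+\frac{\bar d}{\alpha d}<\frac1{r+1}. \tag{1}
$$

*If $|B_0|\le\alpha n$, then $|B_t|\le\alpha n<n/2$ for every $t$. In particular, white wins.*

*Proof.* Since $r\ge1$, condition (1) gives $\alpha<1/2$. If the claim fails, there are consecutive black sets $T:=B_t$ and $S:=B_{t+1}$ with $|T|\le\alpha n<|S|$. We count $e^G(S,T)$.

At time $t$, each $v\in S$ sees at least as much black influence as white influence. It has at least $d$ neighbors in $G$, so $r\deg_T(v)\ge d-\deg_T(v)$. Summing over $S$ gives

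$$
\frac{d|S|}{r+1}\le e^G(S,T)\le e^{G_1}(S,T)+e^{G_2}(S,T). \tag{2}
$$

The first term on the right is at most the sum of all degrees in $G_1$:

$$
e^{G_1}(S,T)\le\bar dn\le\frac{\bar d\,|S|}{\alpha}.
$$

For the second term, let $A$ be the adjacency matrix of $G_2$ and $J$ the all-ones matrix. The symmetric matrix $A-\frac dnJ$ vanishes on constant vectors and agrees with $A$ on their orthogonal complement, so its operator norm is $\sigma d$. Hence

$$
e^{G_2}(S,T)=\frac dn|S||T|+\mathbf 1_S^{\top}\Big(A-\frac dnJ\Big)\mathbf 1_T
\le\frac dn|S||T|+\sigma d\sqrt{|S||T|}\le(\alpha+\sigma)\,d|S|.
$$

Inserting both bounds into (2) and dividing by $d|S|$ contradicts (1). ∎

**Corollary 2** (Out and Zehmakan [9, Theorem 2], with explicit constants). *Let $G_1$, $G_2$ and $G$ be as above. Let $B_0=Z$ be any set of at most $0.05n$ nodes. Give these nodes influence factor $r\in[1,10]$, and all other nodes influence factor 1. If $\sigma(G_2)\le 1/50$ and $d\ge200\,r\bar d$, then at least $0.95n$ nodes are white in every round, so white wins.*

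*Proof.* Take $\alpha=0.05$. Multiplied by $r+1$, the left side of (1) is at most

$$
11\cdot(0.05+0.02)+\frac{r+1}{10r}\le0.77+0.2<1. \qquad ∎
$$

The statement in [9] assumes $\sigma(G_2)\le\beta$ and $d=cr\bar d$ for suitable constants $\beta,c>0$. The final estimate there requires $c>200$ and $\beta<1/750$, so Corollary 2 covers every pair of constants that it provides.

**Random Friends.** The passage from expanders to random graphs is the same as in [9]. Fix $d\ge3$ and $\varepsilon>0$. By Friedman's theorem [4] (see also [3]), a uniformly random $d$-regular graph satisfies $\sigma\le(2\sqrt{d-1}+\varepsilon)/d$ with probability tending to 1 as $n\to\infty$ with $dn$ even.

Hence, if $d\ge10^4$ is fixed and $d\ge200\,r\bar d$, then with probability tending to 1 a random $G_2$ gives the conclusion of Corollary 2 for all sets $Z$ at once. Theorem 1 and Corollary 2 do not depend on Friedman's theorem.

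**The Threshold $1/(r+1)$.** For any fixed $0<\alpha<1/(r+1)$, condition (1) holds as soon as $\sigma$ and $\bar d/d$ are small enough.

No such statement holds for $1/(r+1)<\alpha<1$. Let $G_1$ have no edges and let $G_2$ be complete, so that $\bar d=0$ and $\sigma=1/(n-1)$. Let $B_0=Z$ consist of $\lfloor\alpha n\rfloor$ nodes with influence factor $r$, all other factors being 1. Each node sees black influence at least $r(|Z|-1)$ and white influence at most $n-|Z|$. For large $n$, all nodes are therefore black after one round.

For an elite of 5%, the restriction $r\le10$ can thus be relaxed to any fixed $r<19$, with constants depending on $r$, but not to any $r>19$.

## 3 Stabilization Time and Period

A reluctant node behaves like an ordinary node that casts a few votes for its own color. Such votes create no bichromatic edges, so they add nothing to the initial potential.

**Theorem 3.** *Let $1/2<\psi\le1$. Starting from a coloring with $m^*$ bichromatic edges, the $(\psi,\psi)$-majority model on any graph has stabilization time at most $2m^*$ and period one or two.*

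*Proof.* Isolated nodes affect no other node and repeat their color every two rounds, so we discard them. For each remaining node $v$, put $k_v:=\lceil\psi\deg(v)\rceil>\deg(v)/2$. Attach $2k_v-1-\deg(v)\ge0$ loops to $v$, each casting one vote for the current color of $v$.

Now $v$ receives $2k_v-1$ votes, and it switches exactly when at least $k_v$ of them oppose it. In other words, it always adopts the strict majority of its votes.

Let $a_{uv}=a_{vu}$ be the number of votes that $v$ receives from $u$. For two colorings $X$ and $Y$, define

$$
\phi(X,Y):=\sum_{v\in V}\ \sum_{u:\,X(u)\ne Y(v)}a_{uv}=\phi(Y,X).
$$

If $X=\mathcal C_t$, the inner sum counts the votes at $v$ against $Y(v)$. Thus $Y=\mathcal C_{t+1}$ is the unique minimizer of $\phi(\mathcal C_t,Y)$. With $\mathcal C_{-1}:=\mathcal C_0$, we get for every $t\ge0$

$$
\phi(\mathcal C_t,\mathcal C_{t+1})\le\phi(\mathcal C_t,\mathcal C_{t-1})=\phi(\mathcal C_{t-1},\mathcal C_t),
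$$

with equality only if $\mathcal C_{t+1}=\mathcal C_{t-1}$.

This sequence of nonnegative integers starts at $\phi(\mathcal C_0,\mathcal C_0)=2m^*$, so equality occurs for some $t\le2m^*$. If $t=0$, the initial coloring is fixed. Otherwise, $\mathcal C_{t-1}$ recurs after two rounds. In both cases $\mathcal C_{t+2}=\mathcal C_t$, which proves both claims. ∎

Next, we show that the factor 2 cannot be lowered in general.

**Theorem 4.** *Let $1/2<\psi\le3/5$. For every integer $m^*\ge5$, there are a graph and an initial coloring with $m^*$ bichromatic edges for which the $(\psi,\psi)$-majority model has stabilization time at least $2m^*-6$.*

*Proof.* Put $\ell:=m^*-1\ge4$. Let $H$ be the path $u_1,\dots,u_\ell$ together with the edge $\{u_{\ell-2},u_\ell\}$, and let $h(u)$ be the degree of $u$ in $H$. Add a clique on $\ell$ new nodes. Join each node $u$ of $H$ to $h(u)-1$ clique nodes, using every clique node once. This is possible because $\sum_u(h(u)-1)=\ell$.

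Color $u_1$ and the clique white, and all other nodes black. The bichromatic edges are $\{u_1,u_2\}$ and the $\ell$ joining edges, so there are $m^*$ of them.

Each clique node has degree $\ell\ge4$ and only one neighbor outside the clique, so the clique stays white. A node $u$ of $H$ has total degree $2h(u)-1\in\{1,3,5\}$. For these degrees and our range of $\psi$, the updating rule is the plain majority rule. Hence $u$ is white at time $t+1$ exactly when some neighbor in $H$ is white at time $t$. By induction, $u$ is white at time $t$ exactly when $H$ has a walk of length $t$ from $u_1$ to $u$.

Deleting $\{u_{\ell-1},u_\ell\}$ from $H$ leaves a tree, so every odd closed walk uses this edge. Both of its endpoints are at distance $\ell-2$ from $u_1$. The shortest odd closed walk from $u_1$ therefore has length $2\ell-3$.

Thus $u_1$ is black at time $2\ell-5$ and white at time $2\ell-3$. Since the period is one or two, the stabilization time is at least $2\ell-4=2m^*-6$. ∎

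## 4 Conclusion

The guarantee of Out and Zehmakan for random friends follows from one count of the edges between consecutive black sets. The same count identifies $1/(r+1)$ as the limit on the elite fraction that sufficiently strong and dense expanders can always defeat. Their stabilization theorem follows from the classical potential function once reluctance is expressed by loops.

The degree $200\,r\bar d$ in Corollary 2 is still far above the degree $2r\bar d$ used in the experiments of [9]. We leave open the smallest degree that suffices for every original network.
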